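\documentclass[11pt]{article}
\usepackage{geometry,bm,amssymb,amsmath,amsthm,natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eqdis}{\stackrel{\text{\tiny d}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On copula families parametrized by Kendall's tau\\ and a characterization of elliptical copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Families of copulas that are closed under margins and parametrized by pairwise values of Kendall's tau are investigated. A family is called extensible if a variable can be added to any member with any strictly feasible rank correlations to two existing variables. It is proved that an extensible family consists of elliptical copulas with a common generator if its members of dimension at most three depend continuously on their Kendall matrices and its nondegenerate bivariate members have densities, one of them with full support. If it contains the independence copula, it is Gaussian. No linear structure is assumed; the arcsine formula and positive semi-definiteness are consequences. Under a gluing property, a complete classification is obtained that allows for singular copulas; the resulting families interpolate between elliptical copulas and mixtures of extremal copulas. Finally, the largest scaled copy of the cut polytope that can be attained in dimension $d$ by any family that is closed under margins and determined by Kendall's tau is studied. The optimal scale factor equals one only for $d\le 4$ and is asymptotic to $1/(2\log d)$.
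\end{abstract}

\section{Introduction}

Joint models for many risks are commonly assembled from pairwise information. A value of Kendall's tau is estimated or elicited for each pair of variables, a family of copulas is chosen, and the member that matches these values is used. Three things are expected of the family. The model for a sub-portfolio should be the margin of the model for the whole portfolio. The rank correlations should determine the model. And when a new risk is introduced through its rank correlations with two existing risks, the family should accommodate any values that are not logically contradictory.

The Gaussian copulas meet these expectations, as do the Student $t$ copulas with fixed degrees of freedom. They are calibrated through the formula $\tau=(2/\pi)\arcsin\rho$, which holds for all elliptical copulas \citep{FFK,LMS}. However, their range is limited. \citet{MNS} proved the conjecture of \citet{HK} that the attainable Kendall rank correlation matrices form the cut polytope, and they found that elliptical copulas miss part of it in dimension four. \citet{Hansen} showed that the fraction of its volume which they reach in dimension $d$ is asymptotic to $(2/\pi)^{d(d-1)/2}e^{d/4}$.

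It is therefore natural to look for a better family. Closure under margins and a wide range of dependence are among the desirable properties listed by \citet[Section~4.1]{Joe97}, and they have proved hard to combine. The vine construction of \citet{Joe96} has one parameter for each pair but is not in general closed under margins. The extremal mixture copulas of \citet{MNS} are closed under margins and attain every Kendall matrix, but they are determined only by their concordance signature, which has $2^{d-1}-1$ free entries.

In this paper, we show that the three expectations above leave essentially no choice. Our main result, Theorem~\ref{thm:main}, concerns a family that is closed under margins and allows a variable to be added with any strictly feasible pair of rank correlations. We assume that its members of dimension two and three depend continuously on their Kendall matrices, and that its nondegenerate bivariate members have densities, one of them with full support. We prove that all members, in all dimensions, are elliptical copulas with the same generator. If zero rank correlation is modeled by independence, they are Gaussian. The hypotheses make no reference to linear combinations, symmetry or positive semi-definiteness.

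Theorem~\ref{thm:glue} allows singular copulas. It classifies all closed families that are determined by Kendall's tau, attain every $3\times3$ Kendall matrix, and allow overlapping members to be glued together. They are obtained by nesting elliptical copulas in concentric layers, and they include the limit of the $t$ copula as the degrees of freedom tend to zero, found by \citet{MNS}. Under these requirements, Gaussian orthant probabilities are the only rule for completing a Kendall matrix to a concordance signature.

One might hope to do better in high dimensions by giving up the full range in dimension three. Theorem~\ref{thm:range} determines what can be achieved when only closure under margins and determination by Kendall's tau are required. The largest $\varepsilon$ for which such a family attains all $d\times d$ Kendall matrices, after their off-diagonal entries are multiplied by $\varepsilon$, equals $1$ for $d\le4$, is at most $3/4$ for $d=5$, and is asymptotic to $1/(2\log d)$.

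The characterizations are proved by viewing the probability of discordance as a distance and showing that the variables of the family form a round sphere. Here we use the classification of two-point homogeneous spaces by \citet{Wang} and \citet{Tits}. Related metric characterizations of the classical geometries go back to \citet{Birkhoff}; see \citet{LP}. They assume local compactness or homogeneity for arbitrary subsets, neither of which is given in our setting. We then prove a converse to the arcsine formula, using a reflection argument from the theory of polarization \citep{BS}. The construction in Theorem~\ref{thm:range} adapts the truncated Gaussian rounding of \citet{CW}. A logarithmic loss also occurs when the cut polytope is compared with the set of all correlation matrices \citep{AMMN}; here it occurs for matrices that are individually attainable.

\section{Families closed under margins}\label{sec:families}

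It is convenient to identify a copula with the law of a random vector $\bm X$ whose components are uniform on $(-1,1)$. We call such variables \emph{uniform}. A star denotes an independent copy of all variables under consideration, and $\E^*$, $\P^*$ denote integration over that copy only. For uniform variables $x$ and $y$ we set
\[
S_x=\sign(x-x^*),\qquad \tau(x,y)=\E(S_xS_y).
\]
Note that $x=\E^*(S_x)$. The matrix $(\tau(X_i,X_j))$ is the \emph{Kendall matrix} of $\bm X$. Knowing the concordance signature of $\bm X$ amounts to knowing the law of $(S_{X_1},\ldots,S_{X_d})$. The $d$-dimensional copulas form a compact set under pointwise convergence, and $\tau$ is continuous on this set.

We use two facts from \citet{MNS}. First, the set of $d\times d$ Kendall matrices is the cut polytope $\K_d=\operatorname{conv}\{\bm\sigma\bm\sigma^\top:\bm\sigma\in\{-1,1\}^d\}$. In terms of off-diagonal entries,
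\begin{equation}\label{eq:K3}
(\tau,s,t)\in\K_3\iff |s+t|\le1+\tau\ \text{ and }\ |s-t|\le1-\tau .
\end{equation}
Second, the extremal mixture copulas are the laws of vectors $V\bm B$, where $V$ is uniform on $(0,1)$ and $\bm B$ is an independent vector of signs with $\bm B\eqdis-\bm B$. Such a copula has Kendall matrix $\E(\bm B\bm B^\top)$ and is determined by its concordance probabilities of even order.

\begin{definition}\label{def:family}
A \emph{family} is a set $\F$ of copulas of dimensions $d\ge2$ that contains a bivariate member with $|\tau|<1$ and is closed under taking margins, with the variables listed in any order. It is \emph{closed} if it contains all pointwise limits of its members. Moreover:
\begin{enumerate}
\item[(i)] $\F$ is \emph{pairwise determined} if two members with the same Kendall matrix are equal.
\item[(ii)] $\F$ is \emph{extensible} if the following holds. Whenever $\bm X$ has its law in $\F$ and $(\tau(X_i,X_j),s,t)$ is an interior point of $\K_3$, this law is the margin of a member $(\bm X,Y)$ with $\tau(X_i,Y)=s$ and $\tau(X_j,Y)=t$.
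\item[(iii)] $\F$ is \emph{regular} if its bivariate members with $|\tau|<1$ have densities, and if $C_n\to C$ whenever $C_n$ and $C$ are members of dimension two or three and the Kendall matrices of $C_n$ converge to that of $C$.
\item[(iv)] $\F$ has the \emph{gluing property} if any two members $(\bm X,\bm Y)$ and $(\bm X,\bm Z)$ with the same $\bm X$-margin, of dimension at least two, are margins of a member $(\bm X,\bm Y,\bm Z)$.
\end{enumerate}
\end{definition}

Regularity implies determination by Kendall's tau in dimensions two and three, but imposes no such condition in higher dimensions.

\begin{remark}
Neither (ii) nor (iii) is restrictive on its own. The copulas of $\bm Z+\bm W$, where $\bm Z$ is normal with standard margins and $\bm W$ is independent noise with iid standard exponential components, form a regular family. The family of all copulas is extensible. To see this, let $Y$ be the uniform transform of $\lambda X_i+\mu X_j+W$, with $W$ an independent normal variable. As $(\lambda,\mu)$ runs around a large circle, $(\tau(X_i,Y),\tau(X_j,Y))$ runs once around the rectangle~\eqref{eq:K3}, arbitrarily close to its boundary. Any given interior point is thus attained for some $(\lambda,\mu)$.
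\end{remark}

\section{Layered elliptical copulas}\label{sec:layered}

In this section we introduce the families that appear in our classification. Fix $r\in\{3,4,\ldots,\infty\}$. A \emph{generator of rank $r$} is a continuous distribution function $H$ on $(0,\infty)$ such that, for each finite $n\le r$, there is a spherical vector $\bm W$ in $\R^n$ with $|W_1|\sim H$. If $P=AA^\top$ is a correlation matrix and $A$ has $n\le r$ columns, then $A\bm W$ is the elliptical vector with matrix $P$ and generator $H$. For $r=\infty$ these are the normal variance mixtures \citep{FKN}.

\begin{definition}\label{def:layered}
Let $I_k=(a_k,a_k+p_k)$, $k\ge 1$, be a countable and possibly empty collection of disjoint subintervals of $(0,1)$, called \emph{layers}, and let $H_k$ be generators of rank $r$. For a correlation matrix $P$ of rank at most $r$, let $\bm Y^{(k)}$ be elliptical with matrix $P$ and generator $H_k$, let $\bm Z\sim\mathcal N(\bm0,P)$, and let $V$ be an independent uniform variable on $(0,1)$. Denote by $C_P$ the law of the vector with components
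\begin{equation}\label{eq:layered}
X_i=\begin{cases}\sign(Y_i^{(k)})\,\{a_k+p_kH_k(|Y_i^{(k)}|)\}&\text{if }V\in I_k,\\
\sign(Z_i)\,V&\text{if }V\notin\bigcup_kI_k.\end{cases}
\end{equation}
The set of all these copulas $C_P$ is a \emph{layered elliptical family} of rank $r$.
\end{definition}

The single layer $(0,1)$ gives the usual elliptical copulas. If there are no layers, $C_P$ is the extremal mixture copula that \citet{MNS} obtained as the limit of the $t$ copula.

\begin{proposition}\label{prop:layered}
The copula $C_P$ has the concordance signature of $\mathcal N(\bm0,P)$, and hence the Kendall matrix $(2/\pi)\arcsin P$, computed entrywise. A layered elliptical family is closed, pairwise determined and extensible, has the gluing property, and attains all of $\K_3$. It is regular if and only if $\sum_kp_k=1$.
\end{proposition}

\begin{proof}
If $V$ and $V^*$ lie in the same layer $I_k$, then $\bm X-\bm X^*$ has the signs of $\bm Y^{(k)}-\bm Y^{(k)*}$, an elliptical vector with matrix $P$ and continuous margins. Otherwise its signs are almost surely those of $\bm X$ if $V>V^*$ and those of $-\bm X^*$ if $V<V^*$. In each case the sign vector has the conditional law of $\sign(\bm Z)$.

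The map $P\mapsto C_P$ is continuous on the compact set of $d\times d$ correlation matrices of rank at most $r$. So the family is closed, and $C_P$ is a continuous function of its Kendall matrix. Two configurations of unit vectors in $\R^n$ with congruent sub-configurations can be made to overlap by an orthogonal map, which gives the gluing property. The inequalities~\eqref{eq:K3} say that the three angles $\pi(1-\tau_{ij})/2$ are the sides of a spherical triangle, so all of $\K_3$ is attained, and extensibility follows by gluing.

Finally, the bivariate margins of a spherical vector in $\R^3$ without an atom at the origin have densities, whereas $|X_1|=|X_2|$ when $V\notin\bigcup_kI_k$.
\end{proof}

\section{The geometry of Kendall's tau}\label{sec:geometry}

Throughout this section $\G$ is a family of one of the following two types.
\begin{enumerate}
\item[(A)] $\G$ is the closure of a regular extensible family $\F$.
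\item[(B)] $\G$ is closed and pairwise determined, has the gluing property, and attains all of $\K_3$.
\end{enumerate}
For uniform variables on a common probability space, identified when they are almost surely equal, define
\[
\delta(x,y)=\pi\,\P(S_x\ne S_y)=\tfrac{\pi}{2}\{1-\tau(x,y)\}.
\]
Because $x=\E^*(S_x)$, we have
\begin{equation}\label{eq:L1}
\E|x-y|\le 2\delta(x,y)/\pi,
\end{equation}
so $\delta$ is a metric. It satisfies $\delta(x,-y)=\pi-\delta(x,y)$. Three distances correspond to a point of $\K_3$ if and only if they obey the triangle inequalities and sum to at most $2\pi$. We write $x\perp y$, and call $x$ and $y$ \emph{orthogonal}, if $\tau(x,y)=0$. We say that $y$ is \emph{between} $x$ and $z$ if $\delta(x,y)+\delta(y,z)=\delta(x,z)$ or, equivalently, if
\begin{equation}\label{eq:between}
\P(S_x=S_z\ne S_y)=0 .
\end{equation}

Our main tool is the set of variables obtained by performing all possible extensions.

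\begin{definition}
An \emph{ensemble} for $\G$ is a set $M$ of uniform variables on one probability space, containing a pair with $|\tau|<1$, such that the following hold.
\begin{enumerate}
\item[(E1)] Every tuple of two or more distinct elements of $M$ has its law in $\G$.
\item[(E2)] If $x,y\in M$, $y\ne\pm x$ and $(\tau(x,y),s,t)\in\K_3$, then some $z\in M$ has $\tau(x,z)=s$ and $\tau(y,z)=t$.
\item[(E3)] For type (B) only: if two tuples $\bm x$ and $\bm x'$ as in (E1) have the same law and $z\in M$, then $(\bm x,z)\eqdis(\bm x',z')$ for some $z'\in M$.
\end{enumerate}
\end{definition}

By (E2), an ensemble is closed under $x\mapsto-x$ and has no isolated points. Since $\G$ is closed, (E1) therefore also holds for tuples with repetitions. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:ensemble}
Every member of $\G$ that has a pair with $|\tau|<1$ is the law of a tuple from some ensemble.
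\end{lemma}

\begin{proposition}\label{prop:rigid}
Every ensemble $M$ has the following properties.
\begin{enumerate}
\item[(R1)] If $x,z\in M$, $z\ne\pm x$ and $0\le t\le\delta(x,z)$, there is exactly one $y\in M$ between $x$ and $z$ with $\delta(x,y)=t$. We denote it by $m_t(x,z)$.
\item[(R2)] If two tuples $(x,z,\bm w)$ and $(x',z',\bm w')$ from $M$ have the same law, this remains true when $m_t(x,z)$ and $m_t(x',z')$ are appended.
\item[(R3)] Two triples from $M$ with the same Kendall matrix have the same law.
\end{enumerate}
\end{proposition}

\begin{proof}
The existence of $y$ in (R1) follows from (E2). We treat type (A) here and type (B) in Appendix~\ref{app:B}.

By extensibility, every interior point of $\K_2$ or $\K_3$ is attained in $\F$. By regularity it is attained by only one member of $\G$. In particular, $(x,z)$ has a density when $z\ne\pm x$.

Let $y$ be between $x$ and $z$, and let $K$ be the support of $(x,z,y)$. By~\eqref{eq:between}, $K$ does not contain points $(u,v,w)$ and $(u',v',w')$ with $u'<u$, $v'<v$ and $w'>w$. Put
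\[
h(u,v)=\sup\{w':(u',v',w')\in K,\ u'<u,\ v'<v\},\qquad\sup\emptyset=-1 .
\]
This function is lower semicontinuous and nondecreasing in each argument. Moreover, $h(u,v)\le w\le h(u+\epsilon,v+\epsilon)$ for all $(u,v,w)\in K$ and $\epsilon>0$. Along each line of slope one, $h$ has only countably many jumps. As $(x,z)$ has a density, it follows that $y=h(x,z)$ almost surely.

Given $x$, the variables $y$ and $z$ are thus comonotonic:
\[
\P(z\le v,\,y\le w\mid x)=\min\{\P(z\le v\mid x),\P(y\le w\mid x)\}.
\]
Hence the law of $(x,z,y)$, and with it the function $h$, is determined by the laws of $(x,z)$ and $(x,y)$. These depend only on $\delta(x,z)$ and $\delta(x,y)$, which proves (R1) and (R2).

It remains to check (R3) on the boundary of $\K_3$. If some pair has $|\tau|=1$, the triple is determined by one of its pairs. Otherwise, possibly after changing the sign of one variable, one of the three is between the other two, and the preceding argument applies.
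\end{proof}

For $z\ne\pm x$ and $\ell=\delta(x,z)$, define the \emph{great circle} $\gamma=\gamma_{xz}$ by
\[
\gamma(t)=m_t(x,z)\ \text{ on }[0,\ell],\qquad\gamma(t)=m_{t-\ell}(z,-x)\ \text{ on }[\ell,\pi],\qquad\gamma(t+\pi)=-\gamma(t).
\]
A point between $x$ and $m_t(x,z)$ is between $x$ and $z$, so uniqueness shows that $\gamma$ is isometric on $[0,\ell]$, and likewise on $[\ell,\pi]$. Since $\delta(x,-x)=\pi$, it is an isometric embedding of the circle $\R/2\pi\mathbb Z$. This construction uses (R1) only for the pairs $(x,z)$ and $(z,-x)$. By (R1), any two points $y$ and $y'\ne\pm y$ of a great circle generate the same circle.

We need the following theorem of \citet{Wang}; see also \citet{Tits}. A metric space is \emph{two-point homogeneous} if its isometries act transitively on the ordered pairs at each given distance. \emph{A compact, geodesic, two-point homogeneous space with more than one point is isometric to a round sphere or to a real, complex, quaternionic or octonionic projective space with a multiple of its standard metric.} In particular, if the diameter is $\pi$ and each point has only one point at distance $\pi$, the space is a unit sphere with the angular metric.

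\begin{proposition}\label{prop:sphere}
Every finite subset of an ensemble $M$ is contained in a subset $\{x_v:v\in\Sph^{n-1}\}$ of $M$, for some $n\ge3$, such that
\begin{equation}\label{eq:arcsine}
\tau(x_v,x_w)=\frac2\pi\arcsin\ip vw,\qquad v,w\in\Sph^{n-1}.
\end{equation}
For any such subset, the law of $(x_{Qv})_{v\in\Sph^2}$ is the same for all linear isometries $Q:\R^3\to\R^n$, and it depends only on $\G$.
\end{proposition}

\begin{proof}
\emph{Step 1: flats.} Call a subset of $M$ \emph{flat} if it is closed under $x\mapsto-x$ and contains the great circle through any two of its points $x$ and $z\ne\pm x$. The set $w^\perp=\{x:x\perp w\}$ is flat. Indeed, if $x,z\perp w$, then $(x,z,w)\eqdis(x,z,-w)$ by (R3). By (R2), $(y,w)\eqdis(y,-w)$ for every $y$ on $\gamma_{xz}$, and so $y\perp w$.

For pairwise orthogonal $e_1,\ldots,e_n\in M$, define $\Phi:\Sph^{n-1}\to M$ recursively by $\Phi(\pm1)=\pm e_1$ and
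\[
\Phi(v\cos t,\sin t)=\gamma_{\Phi(v),e_n}(t),\qquad v\in\Sph^{n-2},\ |t|\le\pi/2 .
\]
Here $\Phi(v)\perp e_n$ because $e_n^\perp$ is flat. Denote the image by $[e_1,\ldots,e_n]$. For $n\ge2$ it is the union of the great circles through $e_n$ and the points of $[e_1,\ldots,e_{n-1}]$. It is contained in every flat that contains the $e_i$.

We claim that if $x\notin[e_1,\ldots,e_n]$, there is an $e_0$ orthogonal to $e_1,\ldots,e_n$ such that $x\in[e_0,e_1,\ldots,e_n]$ and such that $e_0$ lies in every flat containing $x,e_1,\ldots,e_n$. For $n=0$ take $e_0=x$. For $n\ge1$, the circle through $e_n$ and $x$ contains a point $x'\perp e_n$, and $x'\notin[e_1,\ldots,e_{n-1}]$. The point $e_0$ obtained for $x'$ by induction lies in the flat $e_n^\perp$ and has the required properties.

The claim shows that every finite subset of $M$ lies in some $[e_1,\ldots,e_n]$, provided that these sets are flat. To see that they are, let $F$ be the intersection of the sets $w^\perp$ over all $w$ orthogonal to $e_1,\ldots,e_n$, with $F=M$ if there is no such $w$. Then $F$ is a flat containing $[e_1,\ldots,e_n]$. Any further point of $F$ would give an $e_0\in F$ with $e_0\perp e_0$, which is impossible. By (E2) we may always take $n\ge3$, and for three points we may take $n=3$.

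\emph{Step 2: $\Sigma=[e_1,e_2,e_3]$ is a unit sphere.} Being flat, $\Sigma$ is geodesic. To show that it is compact, we check that $\Phi$ is continuous. It suffices to show that $m_t(y_j,z)\to m_t(y,z)$ when $y_j\to y$ and $y_j,y\perp z$. If this failed, the laws of $(y,z,m_t(y,z),m_t(y_j,z))$ would have a limit point in $\G$ with two distinct variables between the first two, both at distance $t$ from the first. This contradicts Lemma~\ref{lem:ensemble} and (R1).

By (R2) and (R3), the law of the process $(\Phi(v))_{v\in\Sph^2}$ is the same for all orthogonal triples. Hence, for any orthogonal triple $e_1',e_2',e_3'$ in $\Sigma$, there is an isometry from $\Sigma$ onto $[e_1',e_2',e_3']\subseteq\Sigma$ taking $e_i$ to $e_i'$. It is onto $\Sigma$, because a compact metric space is not isometric to a proper subset of itself. By Step~1, every orthogonal pair in $\Sigma$ extends to such a triple. Every pair at distance $t$ has the form $(\gamma_{xz}(0),\gamma_{xz}(t))$ with $x\perp z$. Thus $\Sigma$ is two-point homogeneous, and Wang's theorem shows that it is a unit sphere.

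\emph{Step 3: conclusion.} Put $\rho=\cos\delta$. Any three points lie in a unit sphere, so for $x\perp z$ and any $w\in M$,
\[
\rho(w,\gamma_{xz}(t))=\rho(w,x)\cos t+\rho(w,z)\sin t .
\]
By induction on $n$, $\rho(w,\Phi(v))=\sum_iv_i\,\rho(w,e_i)$. Taking first $w=e_j$ and then $w=\Phi(v')$ gives $\rho(\Phi(v),\Phi(v'))=\ip v{v'}$. This is~\eqref{eq:arcsine} for $x_v=\Phi(v)$.

By (R1), $v\mapsto x_{Qv}$ is the map $\Phi$ of an orthogonal triple, so its law does not depend on $Q$. Nor does it depend on $M$. For type (A) it is determined by the trivariate member with zero rank correlations and the functions $h$ above, and for type (B) it is determined by~\eqref{eq:arcsine}.
\end{proof}

\section{A converse to the arcsine formula}\label{sec:converse}

Proposition~\ref{prop:sphere} identifies the Kendall matrices of $\G$. To identify the copulas, we determine all isotropic processes on $\Sph^2$ that obey the arcsine formula. We begin with processes of signs.

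\begin{lemma}\label{lem:hemi}
Let $B_v$, $v\in\Sph^{n-1}$, be random signs with $\P(B_v\ne B_w)=\pi^{-1}\arccos\ip vw$. There is a random unit vector $\xi$ such that, for each $v$, $B_v=\sign\ip\xi v$ almost surely on $\{\ip\xi v\ne0\}$.
\end{lemma}

\begin{proof}
Set $B_{\lambda v}=B_v$ for $\lambda>0$ and let $D=\{v\in\mathbb Q^n\setminus\{0\}:B_v=1\}$. Almost surely, $D$ contains exactly one of $v$ and $-v$ for each rational $v\neq0$. As in~\eqref{eq:between}, it is also almost surely closed under addition, because the direction of $v+w$ is between those of $v$ and $w$. So $0$ is not a rational convex combination of points of $D$, and hence not a real one. It follows that $D\subseteq\{v:\ip\xi v\ge0\}$ for some unit vector $\xi$. Then $D$ contains every rational $v$ with $\ip\xi v>0$, which determines $\xi$ uniquely and measurably. Continuity in probability extends the conclusion to all $v$.
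\end{proof}

\begin{proposition}\label{prop:converse}
Let $(x_v)_{v\in\Sph^2}$ be uniform variables that satisfy~\eqref{eq:arcsine} and whose joint law is invariant under orthogonal maps. Then there are disjoint layers $I_k=(a_k,a_k+p_k)$, random variables $\Lambda$ and $R>0$, and a vector $\theta$, uniform on $\Sph^2$ and independent of $(\Lambda,R)$, such that for each $v$, almost surely,
\begin{equation}\label{eq:rep}
x_v=\sign\ip\theta v\times\begin{cases}a_k+p_kH_k(R\,|\ip\theta v|)&\text{on }E_k=\{\Lambda=a_k\},\\ \Lambda&\text{on }E_0=(\bigcup_{k\ge1}E_k)^\complement.\end{cases}
\end{equation}
Here $H_k$ is the distribution function of $R\,|\ip\theta v|$ given $E_k$. Moreover, $E_k=\{|x_v|\in I_k\}$ almost surely.
\end{proposition}

\begin{proof}
By~\eqref{eq:L1} we may take a measurable version and regard the path $f:v\mapsto x_v$ as a random odd element of $L^2(\Sph^2)$. Lemma~\ref{lem:hemi}, applied to $B_v=S_{x_v}$, shows that almost surely
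\begin{equation}\label{eq:cross}
\sign(f-f^*)=\sign\ip\xi\cdot\quad\text{almost everywhere.}
\end{equation}

\emph{Step 1: each path is a monotone function of one coordinate.} The pairs $(f_1,f_2)$ with $(f_1-f_2)\ip\xi\cdot\ge0$ for some unit vector $\xi$ form a closed set. By~\eqref{eq:cross}, this set contains every pair from the support of the law of $f$, and the support is invariant under orthogonal maps.

Take $f$ in the support, let $\sigma$ be the reflection with unit normal $e$, and put $g=f-f\circ\sigma$. Then $g\ip\xi\cdot\ge0$ for some $\xi$, and composing with $\sigma$ gives $-g\ip{\sigma\xi}\cdot\ge0$. If $\ip\xi e=0$, these inequalities force $g=0$. Otherwise their sum shows that $g\ip e\cdot$ has constant sign. Its integral is $2\ip\mu e$, where $\mu=\int f(v)v\,dv$. In both cases,
\[
\{f(v)-f(\sigma v)\}\ip\mu{v-\sigma v}\ge0\quad\text{for almost every }v .
\]
If $\mu=0$, then $g=0$ for every reflection and so $f=0$, which has probability zero. Otherwise let $\theta=\mu/\|\mu\|$. For fixed $v$ and uniformly distributed $e$, the law of $\sigma v$ is equivalent to the uniform law. Hence $f$ and $\ip\theta\cdot$ are comonotonic functions on $\Sph^2$, and
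\[
f=\psi(\ip\theta\cdot)
\]
for an odd nondecreasing function $\psi$ on $(-1,1)$. By invariance, $\theta$ is uniform and independent of $\psi$.

\emph{Step 2: comparing two paths.} The left side of~\eqref{eq:cross} is invariant under reflection in the plane spanned by $\theta$ and $\theta^*$, so $\xi=\alpha\theta-\beta\theta^*$. Thus $\sign\{\psi(s)-\psi^*(t)\}=\sign(\alpha s-\beta t)$ for almost every $(s,t)$ in the ellipse $\{(\ip\theta v,\ip{\theta^*}v):v\in\Sph^2\}$. Monotonicity gives $\alpha,\beta\ge0$.

For almost every fixed $(\psi,\psi^*)$, this holds for almost every $(\theta,\theta^*)$. The corresponding ellipses are neighborhoods of the origin, so they all yield the same ratio $\alpha/\beta$, and their interiors cover $(-1,1)^2$. We obtain a number $q=q(\psi,\psi^*)\in[0,\infty]$ such that
\begin{equation}\label{eq:q}
\sign\{\psi(s)-\psi^*(t)\}=\sign(qs-t)\quad\text{for almost every }(s,t)\in(-1,1)^2 .
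\end{equation}
Clearly $q(\psi^*,\psi)=1/q(\psi,\psi^*)$. Now $x_v=\E^*(S_{x_v})$, and $\ip{\theta^*}v$ is uniform on $(-1,1)$ and independent of $\psi^*$. Therefore
\begin{equation}\label{eq:psi}
\psi(s)=\E^*\min\{q(\psi,\psi^*)s,1\}
\end{equation}
for almost every $s\in(0,1)$. We choose the continuous version of $\psi$ on $(0,1)$ given by~\eqref{eq:psi}, and set $\Lambda=\psi(0+)=\P^*(q=\infty)$.

\emph{Step 3: the layers.} Let $\psi'$ be a third independent copy. If $0<q(\psi,\psi')<\infty$, then~\eqref{eq:q} and continuity give $\psi(s)=\psi'(q(\psi,\psi')s)$ for all small $s>0$. It follows that $\Lambda=\Lambda'$. Comparing both sides with $\psi^*$ by means of~\eqref{eq:q}, we also find that, almost surely on this event,
\begin{equation}\label{eq:cocycle}
q(\psi,\psi^*)=q(\psi,\psi')\,q(\psi',\psi^*).
\end{equation}

Conversely, $\Lambda=\Lambda'$ almost surely implies $0<q(\psi,\psi')<\infty$. Indeed, if $q(\psi,\psi')=\infty$, then $\Lambda\ge\psi'(t)\ge\Lambda'$ for all $t\in(0,1)$, so $\Lambda=\Lambda'$ forces $\psi'\equiv\Lambda'$ on $(0,1)$. Almost surely, $\Lambda=\Lambda'$ occurs only at one of the countably many atoms $a$ of $\Lambda$. But $\P(\psi'\equiv a\text{ on }(0,1))=0$, since $|x_v|$ has no atoms. The case $q=0$ is symmetric.

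Let $a_k$ be the atoms of $\Lambda$ and $p_k$ their masses. On $E_0$ we have $q(\psi,\psi^*)\in\{0,\infty\}$ almost surely, so $\psi\equiv\Lambda$ on $(0,1)$ by~\eqref{eq:psi}; there we set $R=1$. On $E_k$ we set $R=q(\psi,\psi_k)$, where $\psi_k$ is a fixed value of $\psi'$ with $\Lambda'=a_k$. By Fubini's theorem it can be chosen so that $0<R<\infty$ and~\eqref{eq:cocycle} hold almost surely on $E_k$. Then $q(\psi,\psi^*)=R/R^*$ on $E_k\cap E_k^*$, and on $E_k$ equation~\eqref{eq:psi} becomes
\[
\psi(s)=a_k+p_k\,\E^*\{\min(Rs/R^*,1)\mid E_k^*\}=a_k+p_kH_k(Rs).
\]
This proves~\eqref{eq:rep} for almost every $v$, and hence for every $v$, as both sides are continuous in probability.

Since $H_k$ is continuous, $|x_v|$ is uniform on $I_k$ given $E_k$. As $\P(E_k)=p_k$ and $|x_v|$ is uniform on $(0,1)$, we conclude that $E_k=\{|x_v|\in I_k\}$ almost surely and that the $I_k$ are disjoint.
\end{proof}

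\section{Characterization of elliptical families}\label{sec:main}

We can now state and prove the main results.

\begin{theorem}\label{thm:main}
The closure of a regular extensible family $\F$ is a layered elliptical family with $\sum_kp_k=1$. In particular:
\begin{enumerate}
\item[(i)] If some bivariate member of $\F$ has full support, then all members of $\F$ are elliptical copulas with a common generator.
\item[(ii)] If $\F$ contains the bivariate independence copula, then all members of $\F$ are Gaussian copulas.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:glue}
A family is closed and pairwise determined, has the gluing property and attains all of $\K_3$ if and only if it is a layered elliptical family.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:glue}]
The ``if'' part of Theorem~\ref{thm:glue} is Proposition~\ref{prop:layered}. Let $\G$ be of type (A) or (B). Proposition~\ref{prop:sphere} associates with $\G$ the law of an invariant process on $\Sph^2$, and Proposition~\ref{prop:converse} provides layers $I_k$ and functions $H_k$. For type (A), $\P(E_0)=0$, because $|x_v|=|x_w|$ on $E_0$ while $(x_v,x_w)$ has a density for $w\ne\pm v$. Thus $\sum_kp_k=1$ in that case.

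Consider any sphere $\{x_v:v\in\Sph^{n-1}\}$ as in Proposition~\ref{prop:sphere}. Any two vectors lie in a three-dimensional subspace, so the events $E_k=\{|x_v|\in I_k\}$ do not depend on $v$, up to null sets. On $E_k$ define
\[
Y_v=\sign(x_v)\,H_k^{-1}\{(|x_v|-a_k)/p_k\},\qquad Y_{\lambda v}=\lambda Y_v\quad(\lambda\ge0).
\]
By~\eqref{eq:rep}, $Y_v$ is linear in $v$ on each three-dimensional subspace. Hence $Y_{v+w}=Y_v+Y_w$ almost surely for all $v,w\in\R^n$, and $Y_v=\ip{\bm W}v$ for a random vector $\bm W$. Given $E_k$, the law of $Y_v$ is the same for all unit vectors $v$. By the Cram\'er--Wold theorem, $\bm W$ is spherical given $E_k$, with $|W_1|\sim H_k$.

Suppose that $\P(E_0)>0$, so that $\G$ is of type (B). On $E_0$, the value $|x_v|=\Lambda$ does not depend on $v$, and it is uniformly distributed on the complement of the layers. By~\eqref{eq:rep}, Lemma~\ref{lem:hemi} applies to $\sign(x_v)$ given $E_0$. So $\sign(x_v)=\sign\ip\theta v$ for almost every $v$ and a random $\theta\in\Sph^{n-1}$. As $\G$ is pairwise determined, the law of $(x_v)$ is invariant under all orthogonal maps of $\R^n$. Given $E_0$, the vector $\theta$ is therefore uniform and independent of $\Lambda$.

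Comparison with~\eqref{eq:layered} shows that $(x_{v_1},\ldots,x_{v_d})$ has the law $C_P$ with $P=(\ip{v_i}{v_j})$. Let $r$ be the supremum of the values of $n$ that occur in ensembles for $\G$. Then each $H_k$ is a generator of rank $r$, and $\G$ contains $C_P$ for every $P$ of rank at most $r$. By Lemma~\ref{lem:ensemble} and Proposition~\ref{prop:sphere}, every member having a pair with $|\tau|<1$ is of this form. Any other member is an extremal copula, which is $C_P$ for a matrix $P$ of rank one. So $\G$ is a layered elliptical family.

For (i), note that $|X_1|$ and $|X_2|$ always lie in the same layer, so full support implies that there is only one. For (ii), a spherical vector with two independent components is normal by Maxwell's theorem \citep{FKN}.
\end{proof}

It follows that the restricted range of elliptical copulas is shared by every family that meets our requirements.

\begin{corollary}
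Let $\F$ be regular and extensible, or satisfy the conditions of Theorem~\ref{thm:glue}. If a member has Kendall matrix $T$, then $P=\sin(\pi T/2)$ is positive semi-definite and the member has the concordance signature of $\mathcal N(\bm0,P)$. In particular, $\F$ does not attain all of $\K_4$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:layered}. Three independent fair signs and their majority give a matrix in $\K_4$ with $T_{12}=T_{13}=T_{23}=0$ and $T_{14}=T_{24}=T_{34}=1/2$. For this matrix $\det P=-1/2$.
\end{proof}

Theorem~\ref{thm:glue} also characterizes the dichotomized Gaussian model for binary data \citep{EP}. We use the terms of Definition~\ref{def:family} for laws of sign vectors, with correlations in place of Kendall's tau.

\begin{corollary}
Suppose that a class of laws of sign vectors with $\bm B\eqdis-\bm B$ is closed under margins and limits, is pairwise determined, has the gluing property, and contains all such laws in dimension three. Then, for some $r\in\{3,4,\ldots,\infty\}$, it consists of the laws of $\sign(\bm Z)$ for $\bm Z\sim\mathcal N(\bm0,P)$, where $P$ ranges over the correlation matrices of rank at most $r$.
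\end{corollary}

\begin{proof}
The extremal mixture copulas $V\bm B$ satisfy the conditions of Theorem~\ref{thm:glue}. There are no layers, because $|X_1|=|X_2|$ almost surely for every member.
\end{proof}

\section{The range of pairwise determined families}\label{sec:range}

We close by dropping extensibility, gluing and all regularity. Let $\varepsilon_d$ be the supremum of the $\varepsilon\in[0,1]$ for which some pairwise determined family attains every matrix
\[
(1-\varepsilon)I_d+\varepsilon T,\qquad T\in\K_d .
\]
The family may depend on $d$. Since $\K_d$ is convex and contains $I_d$, a family that works for one value of $\varepsilon$ works for all smaller values. By taking margins, it also works in all smaller dimensions.

We use Kolmogorov's lower exponential bound \citep[Lemma~8.1]{LT}. For each $\eta>0$ there are $K,\kappa>0$ with the following property. If $L$ is a sum of independent centered variables bounded by $a$, and $b^2=\operatorname{var}(L)$, then
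\begin{equation}\label{eq:kolm}
\P(L>zb)\ge\exp\{-(1+\eta)z^2/2\}\qquad\text{whenever }K\le z\le\kappa b/a .
\end{equation}

\begin{theorem}\label{thm:range}
We have $\varepsilon_d=1$ for $d\le4$ and $\varepsilon_d\le3/4$ for $d\ge5$. Moreover,
\[
\lim_{d\to\infty}2\varepsilon_d\log d=1 .
\]
\end{theorem}

\begin{proof}
For $d\le4$, take all extremal mixture copulas of dimensions two and three and, for each $T\in\K_4$, the extremal mixture with Kendall matrix $T$ and the smallest fourth-order concordance probability. These form a pairwise determined family.

\emph{Upper bounds.} Let $\ell\ge2$ and $N\ge1$ be integers, put $k=\ell^2$, and assume that $(k+1)N\le d$. Let $(B_1,\ldots,B_k)$ be uniform on the sign vectors with sum $\pm\ell$, and put $B_0=\ell^{-1}\sum_{i=1}^kB_i$. By exchangeability, $B_1,\ldots,B_k$ are uncorrelated, and so $\E(B_0B_i)=1/\ell$. For $\bm\sigma\in\{-1,1\}^k$, let $T_{\bm\sigma}$ be the correlation matrix of the signs $B_0,\sigma_1B_1,\ldots,\sigma_kB_k$, each repeated in a block of $N$ copies.

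Suppose that a pairwise determined family attains all the matrices $(1-\varepsilon)I+\varepsilon T_{\bm\sigma}$. In the corresponding member, let $\bar S_i$ be the average of the signs $S_x$ over block $i$, and put $L_{\bm\sigma}=\ell^{-1}\sum_{i=1}^k\sigma_i\bar S_i$. Then $\E(\bar S_i^2)=\E(L_{\bm\sigma}^2)=\varepsilon+(1-\varepsilon)/N$ and $\E(L_{\bm\sigma}\bar S_0)=\varepsilon$, so
\begin{equation}\label{eq:var}
\E(L_{\bm\sigma}-\bar S_0)^2=2(1-\varepsilon)/N .
\end{equation}
The Kendall matrix of blocks $1,\ldots,k$ does not depend on $\bm\sigma$. Hence neither does the law of $(\bar S_1,\ldots,\bar S_k)$.

First take $\ell=2$ and $N=1$. If $\prod_{i=1}^4\sigma_i\bar S_i=1$, then $L_{\bm\sigma}$ is an even integer while $\bar S_0=\pm1$. By~\eqref{eq:var} this event has probability at most $2(1-\varepsilon)$. Changing one $\sigma_i$ replaces the event by its complement. So $1\le4(1-\varepsilon)$, and $\varepsilon_5\le3/4$.

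Next suppose that $\varepsilon=c/(2\log d)$ is achieved for a fixed $c>1$ and arbitrarily large $d$. Take $\ell=\lceil\log^2d\rceil$ and $N=\lfloor d/(k+1)\rfloor$, and fix $\eta\in(0,1)$. As $|\bar S_0|\le1$, equation~\eqref{eq:var} gives
\begin{equation}\label{eq:tail}
\P(L_{\bm\sigma}>1+\eta)\le2/(N\eta^2)=d^{-1+o(1)} .
\end{equation}
This remains true when $\bm\sigma$ consists of independent fair signs, independent of $(\bar S_1,\ldots,\bar S_k)$. Given the latter vector, $L_{\bm\sigma}$ is then a sum of independent centered terms bounded by $1/\ell$, with variance $b^2=k^{-1}\sum_{i=1}^k\bar S_i^2$. Since $b^2\le1$ and $\E(b^2)\ge\varepsilon$, the event $\{b^2\ge(1-\eta)\varepsilon\}$ has probability at least $\eta\varepsilon$. On this event, and for large $d$, inequality~\eqref{eq:kolm} applies with $z=(1+\eta)/\sqrt{(1-\eta)\varepsilon}$, because $z\to\infty$ and $\ell\varepsilon\to\infty$. Therefore
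\[
\P(L_{\bm\sigma}>1+\eta)\ge\eta\varepsilon\,d^{-(1+\eta)^3/\{(1-\eta)c\}} .
\]
For small $\eta$ this contradicts~\eqref{eq:tail}.

\emph{Lower bound.} Fix $0<c<c'<1$. Put $\varepsilon=c/(2\log d)$, $\alpha=c'/(2\log d)$ and $\phi(z)=\max\{-1,\min(\sqrt\alpha\,z,1)\}$. For a correlation matrix $P$ of any size, let $\bm Z\sim\mathcal N(\bm0,P)$ and, given $\bm Z$, let $B_i$ be independent signs with means $\phi(Z_i)$. The laws of $V\bm B$ form a family. By the Hermite expansion of the odd function $\phi$, its rank correlations are
\[
\E\{\phi(Z_i)\phi(Z_j)\}=g(P_{ij}),\qquad g(\rho)=\sum_{n\text{ odd}}\beta_n\rho^n,\quad\beta_n\ge0,
\]
where $\beta_1=\alpha\,\P(|Z_1|<\alpha^{-1/2})^2\sim\alpha$. Thus $g$ is strictly increasing and the family is pairwise determined. Furthermore,
\[
\sum_{n\ge3}\beta_n\le\E\{\phi(Z_1)-\sqrt\alpha Z_1\}^2\le\alpha e^{-1/(2\alpha)}=\alpha d^{-1/c'} .
\]
For large $d$ we have $\varepsilon<\beta_1\le g(1)$. Given $T\in\K_d$, we may therefore set $P_{ij}=g^{-1}(\varepsilon T_{ij})$ for $i\ne j$ and $P_{ii}=1$. Then $P_{ij}=(\varepsilon/\beta_1)T_{ij}+o(1/d)$ for $i\neq j$, uniformly in $i$, $j$ and $T$. As $T$ is positive semi-definite, the smallest eigenvalue of $P$ is at least $1-c/c'-o(1)>0$. So $P$ is a correlation matrix, and the family attains $(1-\varepsilon)I_d+\varepsilon T$.
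\end{proof}

\begin{remark}
Elliptical families are far from optimal by this criterion. Take $\ell=2$ and $N=\lfloor d/5\rfloor$, and compute the variance in~\eqref{eq:var} for a normal vector whose correlations are the values $\sin(\pi\tau_{ij}/2)$. It is nonnegative only if $2\sin(\pi\varepsilon/4)-\sin(\pi\varepsilon/2)\le1/N$, which forces $\varepsilon=O(d^{-1/3})$. By Theorems~\ref{thm:main} and~\ref{thm:glue}, the same bound holds for every family covered by those results. Giving up their requirements improves the order from at most $d^{-1/3}$ to exactly $1/\log d$.
\end{remark}

\appendix

\section{Construction of ensembles}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:ensemble}]
We first check that the extension in Definition~\ref{def:family}(ii) is possible within $\G$ for every point $(\tau(X_i,X_j),s,t)$ of $\K_3$ with $|\tau(X_i,X_j)|<1$. For type (A), approximate the given member by members of $\F$. By~\eqref{eq:K3}, these can be extended with strictly feasible values converging to $(s,t)$, and a subsequence of the extensions converges. For type (B), glue on the trivariate member with the required Kendall matrix.

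The rest is the usual saturation argument from model theory. Suppose that a law on $[-1,1]^J$ is given, all of whose finite margins lie in $\G$. Call an instance of (E2) or (E3) among its coordinates a \emph{demand}. Fix a demand and a new index $\star$. For each finite $J_0\subseteq J$ containing the indices of the demand, consider the Radon probability measures on $[-1,1]^{J\cup\{\star\}}$ that have the given $J_0$-margin, have their $(J_0\cup\{\star\})$-margin in $\G$, and meet the demand through coordinate $\star$. This set of measures is closed. It is nonempty by the previous paragraph for (E2), and by gluing for (E3). The sets decrease as $J_0$ grows, so by compactness they have a common element.

Thus any one demand can be met by adding a coordinate. Starting from the given member, we meet all its demands by transfinite recursion, using Kolmogorov's extension theorem at limit stages. We repeat this countably many times. Each demand involves finitely many coordinates, so the resulting coordinates form an ensemble.
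\end{proof}

\section{Additional material on families with the gluing property}\label{app:B}

Without densities, a variable between $x$ and $z$ need not be a function of $(x,z)$, so a different argument is required. The use of Hilbert--Schmidt operators in Step~2 is borrowed from the theory of weakly mixing representations \citep[Chapter~2]{KL}.

\begin{proof}[Proof of Proposition~\ref{prop:rigid} for type (B)]
Property (R3) holds by assumption, and (R2) follows from (E3) at every distance for which (R1) holds. It remains to prove uniqueness in (R1). In Steps 1--3 we do so for orthogonal pairs. Suppose, on the contrary, that $x\perp z$ and that $y\ne y'$ are both between $x$ and $z$, at distance $t$ from $x$. Put $\eta=\delta(y,y')$.

\emph{Step 1: disjointness.} By (E3) there are $u,u'$ with $(z,-x,u,u')\eqdis(x,z,y,y')$. The path $x,y,z,u,-x$ has length $\pi=\delta(x,-x)$, so $\delta(y,u)=\pi/2$. In the same way, both $y$ and $y'$ are orthogonal to both $u$ and $u'$. By~\eqref{eq:between}, almost surely,
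\[
\{S_y\ne S_{y'}\}\subseteq\{S_x\ne S_z\},\qquad\{S_u\ne S_{u'}\}\subseteq\{S_x=S_z\}.
\]
Since $\G$ is pairwise determined, \emph{any} two mutually orthogonal pairs at distance $\eta$, in any member of $\G$, have almost surely disjoint discordance events. These events have probability $\eta/\pi$. So no member contains more than $\pi/\eta$ mutually orthogonal pairs at distance $\eta$.

It follows that there are a finite set $A\subset M$ and $\epsilon>0$ such that
\begin{equation}\label{eq:nomix}
\sum_{a\in A}\{\tau(a,w)^2+\tau(a,w')^2\}\ge\epsilon\qquad\text{whenever }w,w'\in M,\ \delta(w,w')=\eta .
\end{equation}
Otherwise we could successively choose more than $\pi/\eta$ such pairs with arbitrarily small rank correlations between them, and pass to a limit in $\G$.

\emph{Step 2: $M$ is totally bounded.} On the closed linear span of $\{S_w:w\in M\}$ in $L^2$, consider the operators $S_w\otimes S_w+S_{w'}\otimes S_{w'}$ with $\delta(w,w')=\eta$. Let $\Theta$ be the element of least Hilbert--Schmidt norm in their closed convex hull. It is positive and compact. By~\eqref{eq:nomix}, its inner product with $\sum_{a\in A}S_a\otimes S_a$ is at least $\epsilon$, so $\Theta\ne0$.

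The pseudometric $D(a,b)=\|\Theta^{1/2}(S_a-S_b)\|$ depends only on $\delta(a,b)$. To see this, let $\delta(a,b)=\delta(a',b')>0$ and let $\Theta_j\to\Theta$ be finite convex combinations of the above operators. By (E3), the points defining $\Theta_j$ have copies in the same position relative to $(a',b')$ as they have relative to $(a,b)$. The copies define an operator $\Theta_j'$ in the convex hull with the same norm as $\Theta_j$. Its quadratic form at $S_{a'}-S_{b'}$ equals that of $\Theta_j$ at $S_a-S_b$. A norm-minimizing sequence in a closed convex subset of a Hilbert space converges to the minimizer, so $\Theta_j'\to\Theta$ and $D(a,b)=D(a',b')$. We write $D(s)$ for the common value at distance $s$.

Suppose that $M$ contains an infinite set with all distances at least $s_0$, where $0<s_0\le2\pi/3$. Among any three points, two are at distance at most $2\pi/3$. Since $\Theta^{1/2}$ is compact, there are thus $r_j\in[s_0,2\pi/3]$ with $D(r_j)\to0$. For $s\le s_0$, (E2) provides a triangle with sides $r_j,r_j,s$, whence $D(s)\le2D(r_j)$ and $D(s)=0$. By (E2), any $w$ can be joined to $-w$ in finitely many steps of length at most $s_0$. Hence $\Theta^{1/2}S_w=0$ for all $w$, contradicting $\Theta\ne0$.

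\emph{Step 3: the compact case.} By Step~2 the completion $\bar M$ is compact. It has midpoints by (E2), so it is geodesic. By (E3), a distance-preserving map between two pairs in $M$ extends, one point at a time, to a countable dense set. This gives an isometric embedding of $\bar M$ into itself, which is onto by compactness. By (E2), two congruent pairs in $\bar M$ are limits of congruent pairs in $M$, so the Arzel\`a--Ascoli theorem shows that $\bar M$ is two-point homogeneous. The identity $\delta(a,b)+\delta(b,-a)=\pi$ extends to $\bar M$, so each point has exactly one point at distance $\pi$. By Wang's theorem $\bar M$ is a unit sphere, where $y\ne y'$ is impossible.

This proves (R1) for orthogonal pairs. It also gives (R1) when $\delta(x,z)<\pi/2$, since by (E2) such a $z$ is between $x$ and a point orthogonal to $x$.

\emph{Step 4: long distances.} Let $\ell=\delta(x,z)\in(\pi/2,\pi)$, and let $y$ and $y'$ be between $x$ and $z$, at distance $t\in(0,\ell)$ from $x$. By (E2) there is a $w\perp x$ that is between $x$ and $y$ if $t\ge\pi/2$, and between $y$ and $z$ otherwise. The great circle $\gamma=\gamma_{xw}$ is well defined, and the uniqueness already proved gives $\gamma(t)=y$ and $\gamma(\ell)=z$. Construct $\gamma'$ from $y'$ in the same way. As $\delta(z,-x)<\pi/2$, the two circles agree on $[\ell,\pi]$.

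Suppose that $\gamma(s)=\gamma'(s)$. The two triples $(\gamma(s),\gamma(s\pm\pi/2),\gamma'(s\pm\pi/2))$ have the same Kendall matrix. By (R3), and (R2) for orthogonal pairs,
\[
\delta\big(\gamma(s-u),\gamma'(s-u)\big)=\delta\big(\gamma(s+u),\gamma'(s+u)\big),\qquad0\le u\le\pi/2 .
\]
Agreement on $[s,s+\pi-\ell]$ therefore implies agreement on $[s-\pi+\ell,s]$. Starting from $s=\ell$ and repeating, we find that $\gamma=\gamma'$, and hence $y=y'$.
\end{proof}

\end{document}
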